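\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\mparam}{\bm{\theta}}

\title{Identifying Recurrent Switching Dynamical Systems\\ without Matching Their Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent state learned from a regime-switching time series can be interpreted only if the data determine it. Balsells-Rodas, Xiang, Sumba and Li proved that the state of a recurrent switching dynamical system with an invertible emission is determined up to an affine map. Their proof counts the regimes of two equivalent models, matches them one to one, and differentiates the matched densities. We give a shorter proof that does none of these things. It keeps their opening step, a matrix inversion, and replaces the rest by one calculus lemma on finite sums of exponentials. We obtain their theorem in full. The proof also shows that two of its hypotheses can be deleted: covariance separation, and the requirement that either the number of regimes be known or the switching be analytic.
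\end{abstract}

\section{Introduction}

Switching dynamical systems describe a time series by a hidden continuous state that moves under one of finitely many regimes \citep{ghahramani2000}. In a recurrent system (rSDS), the state also influences which regime comes next \citep{linderman2017}. When the state is seen through an unknown nonlinear map, two very different latent descriptions may produce the same data \citep{hyvarinen1999}. An identifiability theorem limits how different they can be.

The main theorem of \citet[Theorem~3.1]{bxsl2026}, a paper we call BXSL, says that under suitable conditions the two descriptions differ by an affine map. The obstacle is that the law of the next observation is a mixture over regimes. BXSL first express each regime of one model as a linear combination of the regimes of the other. They then prove that the coefficients form a permutation matrix, and finally compare two single Gaussians.

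We show that the linear combination is already enough, whatever its coefficients are.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item We prove the theorem from one observation. Moving the mean of a Gaussian multiplies its density by $e^{\lambda u}$, up to a constant, with $u$ a linear function of the state. In the coordinates of the other model, this product can remain a finite sum of Gaussians for all $\lambda\in[0,1]$ only if $u$ is affine there too.
\item The proof needs no covariance separation, and it treats known and unknown numbers of regimes together, without analytic switching probabilities.
\item The number of regimes and their matching follow afterwards, as a short corollary.
\end{itemize}

\paragraph{Related work}
The closest work is BXSL, and we know of no other proof of their theorem. Our Step~I, which inverts a diagonally dominant system of histories, is theirs. Table~\ref{tab:comparison} compares the remaining steps. For piecewise affine emissions, affine identifiability is known for mixture priors \citep{kivva2022,wu2026} and for switching priors \citep{bwl2024,multilag2026}. \citet{tolle2026} treat smooth injective emissions with a single Gaussian transition, where no mixture arises. Reading off the state from a ratio of exponential-family densities is the idea behind the iVAE \citep{khemakhem2020}, and the linearity of maps that preserve normality is an old theme \citep{ghosh1969}. Our lemma orders exponentials by their tails, a device used for finite mixtures by \citet{teicher1963}. It is an elementary relative of the results of \citet{ritt1929a,ritt1929b} on roots and quotients of exponential sums, which we do not use.

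\begin{table}[t]
\centering
\small
\caption{Ingredients of the two proofs of affine identifiability.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Ingredient & BXSL, Appendix B & Here\\
\midrule
Inverting a system of $K$ histories & Step I & Step I\\
Counting regimes, in two cases & Steps I--II & not needed\\
A dominant direction for every regime & Lemma B.3, Props.\ B.4--B.5 & not needed\\
Reduction to a locally constant permutation & Step II & not needed\\
Ranks and kernels of mixed Hessians & Step III & not needed\\
Finite exponential sums in one variable & not used & Lemma~\ref{lem:rigid}\\
\bottomrule
\end{tabular}
\end{table}

\section{Recurrent Switching Dynamical Systems}\label{sec:model}

We use the setting of BXSL and keep their numbering of the assumptions. A model $\mparam$ has observations $\x_t\in\R^n$, states $\z_t\in\R^m$ and regimes $s_t\in\{1,\dots,K\}$. The hidden variables have joint density
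\begin{equation}\label{eq:model}
p(\z_{1:T},s_{1:T})=p(s_1)\,p(\z_1\mid s_1)\prod_{t=2}^T Q_{s_{t-1}s_t}(\z_{t-1})\,g_{s_t}(\z_t\mid \z_{t-1}),
\end{equation}
where each $Q(\z)$ is a row-stochastic matrix and $g_k(\cdot\mid\z)=\N(\cdot\,;\bm m_k(\z),\Sigma_k)$ with $\Sigma_k\succ0$.

\begin{assumption}[Emission]\label{a1}
We observe $\x_t=f(\z_t,\eps_t)$ for a $C^1$ diffeomorphism $f:\R^m\times\R^{n-m}\to\R^n$. The noises $\eps_t\sim\N(0,\sigma_{\eps}^2I)$ are independent of each other and of $(\z_{1:T},s_{1:T})$.
\end{assumption}

By an \emph{rSDS} we mean any model given by \eqref{eq:model} and \eqref{a1}. Its \emph{encoder} is $\zeta(\x):=f^{-1}(\x)_{1:m}$, so that $\z_t=\zeta(\x_t)$.

\begin{assumption}[Transitions]\label{a2}
The maps $\bm m_k:\R^m\to\R^m$ are real analytic, $\Sigma_k=\operatorname{diag}(\sigma_{k,1}^2,\dots,\sigma_{k,m}^2)$, and no two regimes have the same pair $(\bm m_k,\Sigma_k)$.
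\end{assumption}

\begin{assumption}[Switching]\label{a3}
At almost every $\z$, the map $Q$ is continuous and $Q(\z)$ has no zero column. Every regime has positive initial probability.
\end{assumption}

\paragraph{The identifiability goal.}
As in BXSL, two models are \emph{equivalent} if $p_{\mparam}(\x_{1:T})=p_{\mparam'}(\x_{1:T})$ at every $\x_{1:T}\in\R^{Tn}$. Primes mark the objects of the second model, whose $m'$ and $K'$ may differ from $m$ and $K$.

\begin{definition}[BXSL, Definition 2.1]\label{def:affine}
A class of models has \emph{affinely identifiable latents} if any two equivalent members satisfy $m=m'$ and admit an invertible affine map $\psi:\R^m\to\R^m$ for which $(\psi(\z'_1),\dots,\psi(\z'_T))$ has the law of $\z_{1:T}$.
\end{definition}

\section{Identifiability Theory without Regime Matching}\label{sec:theory}

We identify the continuous state in Section~\ref{sec:affine} and the regimes in Section~\ref{sec:regimes}. Appendix~\ref{app:proofs} contains the complete proofs, which rely on no result of BXSL.

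\subsection{Affine Identifiability of the Latent Space}\label{sec:affine}

The theorem of BXSL has four more assumptions.

\begin{assumption}[Stickiness]\label{a4}
On some nonempty open set $\mathcal Z\subseteq\R^m$, all diagonal entries satisfy $Q_{kk}(\z)\ge1-\epsilon(\z)$, for a continuous function $\epsilon:\mathcal Z\to[0,\frac12)$.
\end{assumption}

\begin{assumption}[Transition separation]\label{a5}
For some $T^*\ge2$ there are $K$ paths $\z^{(i)}_{1:T^*}$ in $\mathcal Z$, all ending at one point $\z^*$, with
\begin{equation}\label{eq:posterior}
p\big(s_{T^*}=i\mid\z^{(i)}_{1:T^*}\big)>\tfrac12,\qquad i=1,\dots,K.
\end{equation}
In addition, $g_i>e^{\ell^*}\max_{j\ne i}g_j$ at each step of path $i$. Here $\ell^*>\log\frac{1+\epsilon^*}{1-\epsilon^*}$, and $\epsilon^*$ is the largest value of $\epsilon$ on the path before its last point.
\end{assumption}

\begin{assumption}[Covariance separation]\label{a6}
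Each regime $k$ has a nonempty set $\mathcal I_k$ of coordinates on each of which its variance is maximal among all regimes. For every $\z$, the subvector $\bm m_k(\z)_{\mathcal I_k}$ lies outside the convex hull of the subvectors $\bm m_j(\z)_{\mathcal I_k}$ of those regimes $j\neq k$ whose variances on $\mathcal I_k$ equal those of $k$.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a7}
For some regime $k_0$, the Jacobian determinant $\det J_{\bm m_{k_0}}$ is not identically zero.
\end{assumption}

Assumption \eqref{a5} is understood with $T>T^*$. This is implicit in BXSL, whose proof conditions on these paths and predicts one more observation. Their theorem gives affinely identifiable latents under \eqref{a1}--\eqref{a7}, provided that (i) $K$ is known or (ii) $Q$ is analytic. Both cases are contained in the following statement.

\begin{theorem}\label{thm:main}
Let $\mparam$ satisfy \eqref{a1}--\eqref{a5} and \eqref{a7}, and let $\mparam'$ be any rSDS equivalent to it. Then there are a matrix $A\in\R^{m\times m'}$ of rank $m$ and a vector $\bm b\in\R^m$ such that
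\begin{equation}\label{eq:affine}
\zeta(\x)=A\,\zeta'(\x)+\bm b\qquad\text{for all }\x\in\R^n.
\end{equation}
Consequently, the class of all models satisfying \eqref{a1}--\eqref{a5} and \eqref{a7} has affinely identifiable latents.
\end{theorem}

\noindent\emph{Proof sketch} (details in Appendix~\ref{app:main}).
\begin{enumerate}[leftmargin=2.5em,itemsep=1pt]
\item[\textbf{I.}] By \eqref{a4} and \eqref{eq:posterior}, the $K$ paths give an invertible linear system. Solving it writes regime $k_0$ of $\mparam$ as a linear combination of the regimes of $\mparam'$, for all current states in an open set.
\item[\textbf{II.}] By \eqref{a7}, the mean of regime $k_0$ can be moved a little in any direction. Lemma~\ref{lem:rigid} below, applied along lines in the coordinates of $\mparam'$, then gives \eqref{eq:affine}.
\item[\textbf{III.}] Since $\zeta$ is onto, $m\le m'$. If both models satisfy the assumptions, symmetry gives $m=m'$.
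\end{enumerate}

\paragraph{Understanding Step II:}
Call a real polynomial $q(\tau)=a\tau^2+b\tau$ an \emph{exponent}, and call $a$ its \emph{curvature}. An \emph{exponential sum} is a function on $\R$ of the form $\sum_q c_qe^{q}$, with finitely many distinct exponents $q$ and real coefficients $c_q\neq0$. These exponents are said to \emph{occur} in the sum. A linear combination of Gaussian densities, restricted to a line, is an exponential sum.

\begin{lemma}\label{lem:rigid}
Let $r:\R\to(0,\infty)$ and $u:\R\to\R$. Suppose that $re^{\lambda u}$ is an exponential sum for every $\lambda\in[0,1]$, and that only finitely many curvatures occur in this family of sums. Then $u$ is affine.
\end{lemma}

The reason can be seen in the case $r=1$, $u=\log(1+e^{-\tau})$, where
\[
re^{\lambda u}=\sum_{N\ge0}\binom{\lambda}{N}e^{-N\tau}\qquad(\tau>0).
\]
The $N$th coefficient vanishes for only $N$ values of $\lambda$. So the series terminates for only countably many $\lambda$. Appendix~\ref{app:lemma} makes the same count in general, without using infinite series.

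\paragraph{An example without \eqref{a6}:}
When $m=1$, Assumption \eqref{a6} forces equal variances and then $K\le2$, because one of any three real numbers lies between the other two. It therefore excludes the example that BXSL use to illustrate \eqref{a5}, which has $K=3$, variance $0.1$ and means $m_k(z)=\cos(z+\pi(k-1)/2)$. Complete that example with a uniform $s_1$, an independent standard normal $z_1$, and a constant $Q$ with diagonal entries $0.9$ and other entries $0.05$. On the path $(-\pi(k-1)/2,\,1)$, regime $k$ has log-likelihood margin at least $5$ and posterior probability at least $1/(1+2e^{-5})$. Theorem~\ref{thm:main} thus covers this model for every $T\ge3$.

\subsection{Recovering the Regimes}\label{sec:regimes}

The proof in BXSL also identifies $K$ and matches the regimes along the way. We obtain these facts from the affine map $\psi(\z')=A\z'+\bm b$.

\begin{corollary}\label{cor:regimes}
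If two equivalent models satisfy \eqref{a1}--\eqref{a5} and \eqref{a7}, then $K=K'$. After relabelling the regimes, $\bm m_k=\psi\circ\bm m'_k\circ\psi^{-1}$ and $\Sigma_k=A\Sigma'_kA^\top$ for all $k$.
\end{corollary}

\noindent\emph{Proof sketch} (details in Appendix~\ref{app:cor}). Once \eqref{eq:affine} is known, the identity from Step~I becomes a linear relation among Gaussians on a single space. Distinct Gaussians satisfy no such relation.

\section{Conclusions}

Affine identifiability of an rSDS follows from one matrix inversion and one fact about functions of a real variable. The regimes need not be counted or matched first, and the hypotheses that served those two tasks can be dropped. Relation \eqref{eq:affine} also puts none of \eqref{a2}--\eqref{a7} on the second model. An exact fit with too many regimes or too many latent dimensions therefore still has the true state as an affine function of its own.

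\paragraph{Limitations.}
Step~I still uses stickiness and \eqref{eq:posterior}, although not the likelihood margin in \eqref{a5}. We do not settle whether these conditions are necessary. Step~II uses Gaussian transitions whose covariances do not depend on the state. The argument concerns exact equality of densities and gives no error bound for an approximate fit.

\appendix

\section{Proofs of the Identifiability Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Notation.}
Let $p_{\eps}$ be the noise density, and put
\[
\rho(\x):=p_{\eps}\big(f^{-1}(\x)_{m+1:n}\big)\,|\det J_{f^{-1}}(\x)|>0,
\qquad
\phi_k(\x\mid\z):=\rho(\x)\,g_k(\zeta(\x)\mid\z).
\]
Thus $\phi_k(\cdot\mid\z)$ is the density of the next observation under regime $k$, given the current state $\z$. Write $\z_l=\zeta(\x_l)$. For $1\le t<T$, a change of variables in \eqref{eq:model} gives the density of the first $t+1$ observations:
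\begin{equation}\label{eq:next}
p_{\mparam}(\x_{1:t},\x)=\Big(\prod_{l=1}^t\rho(\x_l)\Big)\sum_{j,k=1}^K p(\z_{1:t},s_t=j)\,Q_{jk}(\z_t)\,\phi_k(\x\mid\z_t).
\end{equation}
The same formula holds with primes. The two densities agree everywhere, by equivalence and integration over the later observations.

\medskip\noindent\textbf{Step I.}
Take $t=T^*$. Replace the common endpoint of the paths in \eqref{a5} by a variable $\z$, and define
\[
W_{ij}(\z):=p\big(\z^{(i)}_{1:t-1},\,\z_t=\z,\,s_t=j\big).
\]
This is a constant times $g_j(\z\mid\z^{(i)}_{t-1})$, so it is continuous in $\z$. By \eqref{eq:posterior}, the inequalities $W_{ii}>\sum_{j\ne i}W_{ij}$ hold at $\z^*$. They therefore hold on an open neighbourhood $\mathcal U\subseteq\mathcal Z$ of $\z^*$. By \eqref{a4}, the matrix $Q$ satisfies the same inequalities on $\mathcal U$. A nonnegative matrix with this property is invertible: for a nonzero null vector, the row indexed by a coordinate of largest modulus would give a contradiction. Hence $W(\z)Q(\z)$ is invertible for $\z\in\mathcal U$.

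Fix $\z\in\mathcal U$ and apply $f(\cdot,\bm0)$ to the points of the $K$ paths. This gives observed histories $\x^{(i)}_{1:t}$, all ending at $f(\z,\bm0)$. Put $\z':=\zeta'(f(\z,\bm0))$. By \eqref{eq:next}, the function $p_{\mparam}(\x^{(i)}_{1:t},\cdot)$ is a positive multiple of
\[
\sum_{k}\big(W(\z)Q(\z)\big)_{ik}\,\phi_k(\cdot\mid\z).
\]
By the primed version of \eqref{eq:next}, it is also a linear combination of the $\phi'_j(\cdot\mid\z')$. Inverting $W(\z)Q(\z)$ gives
\begin{equation}\label{eq:span}
\phi_k(\cdot\mid\z)\in\operatorname{span}\big\{\phi'_1(\cdot\mid\z'),\dots,\phi'_{K'}(\cdot\mid\z')\big\}
\qquad\text{for all $k$ and all }\z\in\mathcal U.
\end{equation}

\medskip\noindent\textbf{Step II.}
By \eqref{a2} and \eqref{a7}, the function $\det J_{\bm m_{k_0}}$ is analytic and not identically zero, so it cannot vanish on all of $\mathcal U$. By the inverse function theorem, $\bm m_{k_0}(\mathcal U)$ contains an open ball. Let $\bm\mu$ be its centre, write $\Sigma=\Sigma_{k_0}$, and take any $\bm v\in\R^m$ for which $\bm\mu+\Sigma\bm v$ lies in the ball. Expanding the square shows that
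\[
\N(\bm y;\bm\mu+\lambda\Sigma\bm v,\Sigma)=C_\lambda\,\N(\bm y;\bm\mu,\Sigma)\,e^{\lambda\bm v^\top\bm y},
\]
with $C_\lambda>0$ independent of $\bm y$. For each $\lambda\in[0,1]$, apply \eqref{eq:span} with $k=k_0$ at a point $\z\in\mathcal U$ where $\bm m_{k_0}(\z)=\bm\mu+\lambda\Sigma\bm v$. Dividing by $C_\lambda\rho'(\x)$ gives
\begin{equation}\label{eq:tilt}
R(\x)\,e^{\lambda\bm v^\top\zeta(\x)}=\sum_{j=1}^{K'}c_{j,\lambda}\,\N\big(\zeta'(\x);\bm\mu'_{j,\lambda},\Sigma'_j\big)
\qquad\text{for all }\x\in\R^n,
\end{equation}
where $R(\x):=\rho(\x)\,\N(\zeta(\x);\bm\mu,\Sigma)/\rho'(\x)>0$ does not depend on $\lambda$. We need no information about the real numbers $c_{j,\lambda}$ or the vectors $\bm\mu'_{j,\lambda}$.

Take any line in the coordinates $\R^{m'}\times\R^{n-m'}$ of $\mparam'$, and let $\x(\tau)=f'(\bm y+\tau\bm d,\ \eps+\tau\bm e)$ be its image. Then $\zeta'(\x(\tau))=\bm y+\tau\bm d$. Along this curve, the right side of \eqref{eq:tilt} is an exponential sum in $\tau$. Its curvatures are among the $K'$ numbers $-\frac12\bm d^\top(\Sigma'_j)^{-1}\bm d$, which do not depend on $\lambda$. Lemma~\ref{lem:rigid}, with $r(\tau)=R(\x(\tau))$, shows that $u(\tau)=\bm v^\top\zeta(\x(\tau))$ is affine in $\tau$. If $\bm d=\bm0$, the right side of \eqref{eq:tilt} is constant in $\tau$, and comparing $\lambda=0$ with $\lambda=1$ shows that $u$ is constant.

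The admissible vectors $\bm v$ span $\R^m$. So $\zeta\circ f'$ is affine on every line, hence affine, and it does not depend on the noise coordinates. This is \eqref{eq:affine}.

\medskip\noindent\textbf{Step III.}
Since $\zeta$ maps onto $\R^m$, the matrix $A$ has rank $m$, and so $m\le m'$. If $\mparam'$ also satisfies \eqref{a1}--\eqref{a5} and \eqref{a7}, exchanging the models gives $m'\le m$. Then $\psi(\z')=A\z'+\bm b$ is invertible. The two latent processes are the images of the same observed law under $\zeta=\psi\circ\zeta'$ and $\zeta'$, applied at each time. Hence $\psi$ has the property in Definition~\ref{def:affine}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:lemma}

All limits are taken as $\tau\to+\infty$, and $F\sim G$ means $F/G\to1$. The difference of two distinct exponents tends to $\pm\infty$. So a nonempty exponential sum is asymptotic to one of its terms. In particular it is not the zero function, and the terms of a sum are determined by its values. Moreover, if an exponential sum satisfies $F\sim ce^{q}$ for an exponent $q$ and a constant $c\ne0$, then $q$ occurs in $F$.

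\begin{proof}
Both $r$ and $re^u$ are positive exponential sums. Comparing their leading terms gives
\[
r\sim c_0e^{q_0},\qquad u=P+\gamma,
\]
where $c_0>0$, $q_0$ is an exponent, $P$ is a polynomial of degree at most two, and $\gamma\to0$. Then $re^{\lambda u}\sim c_0e^{q_0+\lambda P}$. So the coefficient of $\tau^2$ in $q_0+\lambda P$ takes only finitely many values for $\lambda\in[0,1]$, which forces $P$ to be affine. It remains to show that $\gamma$ is identically zero.

Suppose it is not. Each function $H_\lambda:=re^{\lambda\gamma}=e^{-\lambda P}\,re^{\lambda u}$ is an exponential sum, and $H_1-H_0=r(e^\gamma-1)$ is a nonzero one. Hence $e^\gamma-1\sim c_1e^{q_1}$ for some exponent $q_1$ and some $c_1\ne0$. Since $\gamma\to0$, we have $q_1\neq0$ and $\gamma\sim c_1e^{q_1}$.

Fix $N\ge1$ and any distinct $\lambda_0,\dots,\lambda_N\in[0,1]$. Their Vandermonde matrix is invertible, so there are real weights $w_i$ with $\sum_iw_i\lambda_i^l=0$ for $0\le l<N$ and $\sum_iw_i\lambda_i^N=N!$. Taylor's formula for the exponential gives
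\[
\sum_{i=0}^Nw_iH_{\lambda_i}=r\,\big(\gamma^N+O(|\gamma|^{N+1})\big)\sim c_0c_1^N\,e^{q_0+Nq_1}.
\]
Thus $q_0+Nq_1$ occurs in the left side, and so in at least one $H_{\lambda_i}$. As the $N+1$ points were arbitrary, this exponent is missing from $H_\lambda$ for at most $N$ values of $\lambda$.

Taken over all $N$, these exceptional values form a countable set. For any other $\lambda\in[0,1]$, the finite sum $H_\lambda$ contains the infinitely many distinct exponents $q_0+Nq_1$, $N\ge1$. This is a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regimes}}\label{app:cor}

We use two standard facts. Distinct Gaussian densities on $\R^m$ are linearly independent \citep{yakowitz1968}. A real analytic function on $\R^m$ that vanishes on a set of positive measure vanishes everywhere \citep{mityagin2020}.

\begin{proof}
Put $\tilde{\bm m}_j=\psi\circ\bm m'_j\circ\psi^{-1}$ and $\tilde\Sigma_j=A\Sigma'_jA^\top$. In \eqref{eq:span} we now have $\z'=\psi^{-1}(\z)$. Regard the densities there as measures and push them forward by $\zeta=\psi\circ\zeta'$. For $\z\in\mathcal U$, this writes $\N(\bm m_k(\z),\Sigma_k)$ as a linear combination of the Gaussians $\N(\tilde{\bm m}_j(\z),\tilde\Sigma_j)$. By linear independence, it equals one of them.

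For fixed $k$, some index $j=j(k)$ serves on a subset of $\mathcal U$ of positive measure. Then $\Sigma_k=\tilde\Sigma_{j(k)}$, and $\bm m_k=\tilde{\bm m}_{j(k)}$ on $\R^m$ by analyticity. The pairs $(\bm m_k,\Sigma_k)$ are distinct by \eqref{a2}, so $k\mapsto j(k)$ is injective and $K\le K'$. Exchanging the models gives $K=K'$, and $k\mapsto j(k)$ is the required relabelling.
\end{proof}

\end{document}
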